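# Exactly Costless Use of Many Instruments in IV Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou, Min, Wang and Zhang (2025) show that many instruments can be combined with a strong low-dimensional instrument at no asymptotic cost in power. This paper asks whether the cost can be exactly zero. In the Gaussian IV model with known covariance, call a level-$\alpha$ test *harmless* if at no parameter value is it less powerful than the Anderson–Rubin test based on one benchmark instrument. Under homoskedasticity, only the benchmark test is harmless. Under a generic condition on the covariance, I derive the asymptotic power envelope of harmless tests and construct one test that attains it. The envelope equals the usual efficiency bound unless the first stage lies in a known two-dimensional plane, where half of the size must stay with the benchmark. Away from that plane, a harmless test also recovers the many-instrument gain of the combination test, up to a factor arbitrarily close to one.

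## 1 Introduction

Applied instrumental variables (IV) studies often have one preferred instrument and many others in reserve. A shift-share instrument, for example, is one weighted sum of many shares, each of which may be an instrument itself (Goldsmith-Pinkham, Sorkin and Swift, 2020). Dou, Min, Wang and Zhang (2025), hereafter DMWZ, combine the Wald statistic from the preferred instrument with two jackknife statistics from the rest. When the preferred instrument is strong, their test has at least the Wald test's local asymptotic power, however weak the rest may be. They call this a free lunch.

Can the lunch be free exactly, at every alternative and every instrument strength? The natural benchmark is the just-identified Anderson and Rubin (1949) test, which is the Wald test with the null imposed in its variance. It has exact size and is uniformly most powerful unbiased when used alone. The other instruments may be irrelevant, so one expects any use of them to lose power somewhere. That expectation is correct under homoskedasticity, but false for generic covariances.

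The answer turns on a *companion instrument*, computed from the benchmark and the covariance matrix.

1. If the companion is proportional to the benchmark, no other test is harmless. Otherwise, some test of exact size is strictly more powerful at every identified alternative, even where all other instruments are irrelevant.
2. In the latter case, the strong-instrument power envelope of harmless tests is explicit, and one test attains it in all directions. Harmlessness costs nothing unless the efficient instrument is a combination of the benchmark and its companion.
3. The construction extends to any number of instruments and any first-stage learner. It yields a harmless counterpart of the DMWZ test.

The second result is the main one. All three concern the Gaussian model with known covariance. The tests are randomized, and their tuning constants are not optimized.

**Relation to the literature.** Moreira (2009) and Moreira and Moreira (2019) prove optimality of the Anderson–Rubin test with one instrument. The latter paper distinguishes locally from strongly unbiased tests, a distinction that is essential here. Chernozhukov, Hansen and Jansson (2009) and Montiel Olea (2020) study admissibility of similar tests. Moreira, Ridder and Sharifvaghefi (2026) show that score-based tests can discard information contained in a general covariance matrix. Andrews (2016) and Lim, Wang and Zhang (2024) combine statistics by minimax regret, which permits some losses. Exact dominance results for estimators are given by Spiess (2017) for bias and by Andrews and Mikusheva (2026) for squared error. I know of no earlier result on how much first-order efficiency is compatible with exact dominance of a single-instrument test.

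Two tools are borrowed. The upper bound uses distant alternatives as in Stein (1956). The construction splits a Gaussian vector by adding and subtracting noise, as in Rasines and Young (2023) and Leiner, Duan, Wasserman and Ramdas (2025).

**Structure of the paper:** Section 2 gives the criterion and an example. Section 3 sets up the model, Section 4 states the results, Section 5 outlines the test, and Section 6 concludes. All proofs are in the appendix.

**Notation.** The Euclidean norm is $|\cdot|$, the coordinate vectors are $\iota_1,\iota_2,\dots$, and $P_U$ is the projection on a subspace $U$. The standard normal density in any dimension is $f$, and $\Phi$ is the normal distribution function. Fix $\alpha\in(0,1)$, and put $c=\Phi^{-1}(1-\alpha/2)$ and $\mathcal E(\lambda)=\mathbb P(\chi_1^2(\lambda)>c^2)$. The constant $C$ may change between occurrences.

## 2 A Criterion and an Illustration

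Suppose that observations are independent, that $z_i$ is the benchmark instrument, and that the first stage is unrestricted. To test $\beta=\beta_0$, let $\gamma_i$ be the regression coefficient of $X_i$ on $Y_i-X_i\beta_0$, conditional on the instruments. The companion instrument is $\gamma_i z_i$. A harmless improvement exists exactly when $\gamma_i$ varies among observations with $z_i\neq0$.

Take two otherwise identical groups with coefficients $\gamma>0$ and $-\gamma$. Let the first instrument pool the groups and the second contrast them. Write $S_1,S_2$ for their standardized Anderson–Rubin moments, with means $\theta_1,\theta_2$. Write $D_1,D_2$ for their first-stage moments after partialling out $S$.

Even if the second instrument is irrelevant, $D_2$ has mean $-\gamma\theta_1$. More generally,
$$\mathbb E(D_1S_2-D_2S_1)=\gamma(\theta_1^2-\theta_2^2).$$
This information supports a small gain at every identified alternative. The gain can pay for the rare occasions on which a test wrongly concludes that the second instrument is strong.

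The same fact creates an obstruction. A large positive $D_2$ may reflect a strong second instrument, or an irrelevant one together with a very negative $\theta_1$. A harmless 5% test must therefore, in the limit, keep rejecting when $S_1<-1.96$. If only the second instrument is strong, the best remaining rule rejects when $|S_2|>2.23$. At $\theta_2=2.8$ this test has power $0.72$, against $0.05$ for the benchmark and $0.80$ for the efficient test. The obstruction disappears when a third direction carries a fixed share of the first-stage signal.

## 3 Model and Preliminaries

### 3.1 Setup

The data are two vectors in $\mathbb R^m$, $m\ge2$, with
$$\begin{pmatrix}\xi_Y\\ \xi_X\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\beta\pi\\ \pi\end{pmatrix},\Xi\right).$$
The matrix $\Xi$ is known and positive definite, and $\pi\in\mathbb R^m$ is unrestricted. With $(\xi_Y,\xi_X)=(Z^\top Y,Z^\top X)$, this is the usual weak-instrument limit experiment. With $m=n$ and $(\xi_Y,\xi_X)=(Y,X)$, it contains the clustered model of DMWZ with Gaussian errors and no controls.

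The hypotheses are $\mathcal H_0:\beta=\beta_0$ and $\mathcal H_1:\beta\ne\beta_0$. Put
$$\Delta=\beta-\beta_0,\qquad \xi_e=\xi_Y-\beta_0\xi_X,\qquad \Xi_{ee}=\operatorname{Var}(\xi_e),\qquad \Xi_{Xe}=\operatorname{Cov}(\xi_X,\xi_e).$$
The benchmark instrument has known weights $h\neq0$. Its test and its companion are
$$\phi_0=\mathbf 1\{(h^\top\xi_e)^2>c^2\,h^\top\Xi_{ee}h\},\qquad h^c=\Xi_{ee}^{-1}\Xi_{Xe}h.$$

**Definition.** A possibly randomized test $\phi$ is *harmless* if $\mathbb E_{\beta_0,\pi}\phi\le\alpha$ for all $\pi$, and $\mathbb E_{\beta,\pi}\phi\ge\mathbb E_{\beta,\pi}\phi_0$ for all $\beta\ne\beta_0$ and all $\pi$.

### 3.2 Test Statistics

Choose $A$ with $AA^\top=\Xi_{ee}$. As in Kleibergen (2005), define
$$S=A^{-1}\xi_e,\qquad D=A^{-1}\xi_X-\Gamma S,\qquad \Gamma=A^{-1}\Xi_{Xe}A^{-\top}.$$
Then $S\sim\mathcal N(\theta,I)$ and $D\sim\mathcal N(\tau,\Sigma_D)$ are independent, $\Sigma_D$ is known, and
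$$\theta=\Delta\mu,\qquad \tau=\mu-\Gamma\theta,\qquad \mu=A^{-1}\pi.\tag{3.1}$$

The matrix $A$ is determined only up to an orthogonal factor. Choose it so that $A^\top h$ is proportional to $\iota_1$ and
$$\Gamma\iota_1=\Gamma_{11}\iota_1+\gamma\iota_2,\qquad\gamma\ge0.$$
Then $\phi_0=\mathbf 1\{|S_1|>c\}$. Since $\Gamma A^\top h=A^\top h^c$, we have $\gamma=0$ exactly when $h^c$ is a multiple of $h$.

Let $L=\operatorname{span}(\iota_1,\iota_2)$. When $\gamma>0$, the vector $\mu$ lies in $L$ exactly when the efficient weights $\Xi_{ee}^{-1}\pi$ lie in $\operatorname{span}(h,h^c)$.

Power functions are continuous in $(\theta,\tau)$. Hence a harmless test rejects with probability exactly $\alpha$ when $\theta=0$. It also has at least the power of $\phi_0$ on the closure of the parameter set,
$$\bar\Theta=\{(\theta,\tau):\theta\text{ and }\tau+\Gamma\theta\text{ are linearly dependent}\}.$$

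### 3.3 Constrained Combination Test

With strong instruments, the direction $u=\mu/|\mu|$ is effectively known. The limiting problem is to test $\delta=0$ from $S\sim\mathcal N(\delta u,I)$. Define
$$\sigma(u)=\begin{cases}-\operatorname{sign}(u_2),&u\in L,\\ 0,&u\notin L,\end{cases}\qquad \mathcal A_u=\{s:\ \sigma(u)s_1\le c,\ \ l_u\le u^\top s\le r_u\},$$
with $\operatorname{sign}(0)=0$. The endpoints solve
$$\int_{l_u}^{r_u}G_u(x)f(x)\,dx=1-\alpha,\qquad\int_{l_u}^{r_u}xG_u(x)f(x)\,dx=0,\tag{3.2}$$
where $G_u(x)=\mathbb P(\sigma(u)S_1\le c\mid u^\top S=x)$. Thus $G_u=1$ if $\sigma(u)=0$, and otherwise
$$G_u(x)=\Phi\Big(\big(c-\sigma(u)u_1x\big)\big/\sqrt{1-u_1^2}\Big).$$
The test that accepts on $\mathcal A_u$ has power
$$\mathcal P(u,\delta)=1-\int_{l_u}^{r_u}G_u(x)f(x-\delta)\,dx.\tag{3.3}$$

**Proposition 3.1.** *Equations (3.2) have a unique solution. Every unbiased level-$\alpha$ test in the limiting problem that rejects on $\{\sigma(u)S_1>c\}$ has power at most $\mathcal P(u,\delta)$. If $\sigma(u)=0$, then $\mathcal P(u,\delta)=\mathcal E(\delta^2)$. If $\sigma(u)\ne0$ and $\delta\neq0$, then*
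$$\mathcal E(u_1^2\delta^2)<\mathcal P(u,\delta)<\mathcal E(\delta^2).$$

Here $\mathcal E(u_1^2\delta^2)$ is the power of the benchmark, and $\mathcal E(\delta^2)$ is the usual efficiency bound.

## 4 Finite- and Large-Sample Theory

### 4.1 Existence of a Harmless Improvement

**Assumption 1.** The companion $h^c$ is not a multiple of $h$; equivalently, $\gamma>0$.

**Remark 4.1.** The assumption fails when $\Xi$ is a Kronecker product, as under homoskedasticity, because $\Gamma$ is then scalar. In general it fails exactly when $\operatorname{Cov}(\xi_X,h^\top\xi_e)$ and $\operatorname{Cov}(\xi_Y,h^\top\xi_e)$ are linearly dependent. Their $2\times2$ minors are quadratic in $\beta_0$. So for given $\Xi$, the assumption fails either at every $\beta_0$ or at no more than two values.

**Theorem 4.1.** *If Assumption 1 fails, every harmless test equals $\phi_0$ almost everywhere. If it holds, there is a harmless test $\phi^*$ with $\mathbb E_{\beta,\pi}\phi^*>\mathbb E_{\beta,\pi}\phi_0$ whenever $\beta\ne\beta_0$ and $\pi\ne0$.*

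**Remark 4.2.** Moreira and Moreira (2019) call a similar test strongly unbiased if it is uncorrelated with $S$ under the null. This class includes the score and conditional linear combination tests. By Lemma A.1(i), any such test other than $\phi_0$ has lower power than $\phi_0$ when $\theta$ is a nonzero multiple of $\iota_1$. Harmless improvements are therefore unbiased but never strongly unbiased.

### 4.2 Asymptotic Efficiency Properties of Harmless Tests

**Theorem 4.2.** *Fix $m$, $\Xi$ and $h$, and suppose that Assumption 1 holds. For a unit vector $u$ and $\delta\in\mathbb R$, let $\mu_n=t_nu$ and $\Delta_n=\delta/t_n$, where $t_n\to\infty$. Every sequence of harmless tests satisfies*
$$\limsup_{n\to\infty}\mathbb E\phi_n\le\mathcal P(u,\delta).$$
*The test $\phi^*$ of Theorem 4.1 can be chosen so that, for every $u$, $\delta$ and $t_n\to\infty$,*
$$\lim_{n\to\infty}\mathbb E\phi^*=\mathcal P(u,\delta).$$

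**Remark 4.3.** When $m=2$, every direction lies in $L$. A harmless test then gains first-order power wherever the benchmark is inefficient, but it is efficient only where the benchmark already is. When $m\ge3$, the single test $\phi^*$ is efficient in almost every direction.

**Remark 4.4.** The envelope depends on $\Gamma$ only through the direction $\iota_2$. In particular, it does not depend on the size of $\gamma>0$, although the tuning constants of $\phi^*$ do.

### 4.3 Efficiency Improvement with Many Instruments

Now let $m\ge3$, $\Xi$ and $h$ vary with $n$.

**Assumption 2.** The eigenvalues of the joint covariance of $(\xi_e,\xi_X)$ lie in $[1/C,C]$, and $\gamma\ge1/C$.

Fix $\varepsilon>0$, draw an independent $N\sim\mathcal N(0,\Sigma_D)$, and set
$$D^a=D+\sqrt\varepsilon N,\qquad D^b=D-N/\sqrt\varepsilon.$$
These vectors are independent. A *learner* is any measurable function $\hat v(D^a)\in\mathbb R^m$. Let $U=L+\operatorname{span}(\hat v)$, replacing $\hat v$ by $\iota_3$ if $\hat v\in L$.

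**Theorem 4.3.** *Under Assumption 2, for any sequence of learners there are tests $\phi_n^*$ that are harmless for every $n$ and have the following property. Suppose that $\Delta\to0$ and, for constants $\lambda_L<\lambda_U$, that $|P_L\theta|^2\le\lambda_L$ eventually and $\mathbb P(|P_U\theta|^2\ge\lambda_U)\to1$. Then*
$$\liminf_{n\to\infty}\mathbb E\phi_n^*\ge\mathcal E(\lambda_U).$$

The quantity $|P_U\theta|^2$ is the noncentrality obtained by weighting the benchmark, its companion and the learned instrument optimally.

For the comparison with DMWZ, take $m=n$, $Y=X\beta+e$ and $X=\Pi+V$. Let $h=z$, signed so that $z^\top\Pi>0$. Let $Q=P-\bar P$ be the projection on $K$ instruments with its within-cluster blocks deleted. Then $\|Q\|_{op}\le1$ and $\|Q\|_F^2\le K$. Write $\Omega,\Sigma,\Upsilon$ for the variances of $z^\top e$, $X^\top Qe$ and $e^\top Qe$.

**Assumption 3.**

1. $K\to\infty$ and $\Delta\to0$.
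2. $\Pi^\top Q\Pi\ge|\Pi|^2/C$, $\Sigma\ge(|\Pi|^2+K)/C$ and $\Upsilon\ge K/C$.
3. The correlation matrix of $(z^\top e,X^\top Qe,e^\top Qe)$ tends to a nonsingular matrix $\Lambda$.
4. $\Delta\,(z^\top\Pi/\sqrt\Omega,\ \Pi^\top Q\Pi/\sqrt\Sigma,\ 0)^\top\to a\in\mathbb R^3$.

These conditions hold under the hypotheses of DMWZ's Theorem 4.1. Under those hypotheses, their combination test has limiting power $\mathcal E(\lambda^*)$, where $\lambda^*=a^\top\Lambda^{-1}a$.

**Corollary 4.1.** *Suppose that Assumptions 2 and 3 hold, and use the learner $\hat v=A^\top QAD^a$. If $\limsup|P_L\theta|^2<\lambda^*/(1+\varepsilon)$, then the harmless tests $\phi_n^*$ satisfy*
$$\liminf_{n\to\infty}\mathbb E\phi_n^*\ge\mathcal E\big(\lambda^*/(1+\varepsilon)\big).$$

**Remark 4.5.** The proviso says that the many instruments deliver more than the benchmark and its companion could deliver alone. It is unnecessary if the companion adds nothing, that is, if $\theta_2\to0$. In that case $\theta_1^2$ and $|P_L\theta|^2$ have the same limit, so either the proviso holds or harmlessness already gives the bound.

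## 5 Construction of the Test

For fixed $m$, the test has four steps.

1. *Split the first stage.* Add noise to obtain two independent, spherically distributed copies of $D$. One is used only to select a test.
2. *Form a reserve test.* Move the benchmark's two critical values slightly, as functions of the other data. This gives a gain that decays only exponentially in $|\tau|$ (Lemma A.2).
3. *Form directional tests.* For each $u$, approximate $\mathcal A_u$ by a compact set. If $u\in L$, rotate that set with the estimated first-stage direction, which preserves exact local unbiasedness (Lemma A.3).
4. *Select.* If the selection copy is large, usually apply a directional test matched to it. Otherwise apply the reserve test. Mismatches have Gaussian tails in $|\tau|$, so the reserve pays for them (Lemma A.4).

With many instruments, first compute $U$ from $D^a$, and then run these steps within $U$.

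## 6 Conclusion

Additional instruments can be used at exactly no cost if and only if the benchmark and its companion are not proportional. The best attainable asymptotic power is then (3.3). I have not treated estimated covariances or benchmarks with several instruments. Nor have I quantified how strong the instruments must be before the gain becomes sizeable.

# Appendix

## A Technical Lemmas

**Lemma A.1.**

*(i) Let $k$ be bounded, nonnegative on $[l,r]$ and nonpositive elsewhere, with $\int kf=\int xkf=0$. Then $\int kFf\le0$ for every convex $F$ of at most exponential growth. The inequality is strict if $F$ is strictly convex and $k$ is not almost everywhere zero.*

*(ii) Let $0<g<G\le1$ be continuous, with $\int gf=1-\alpha$ and $\int xgf=0$. There is a unique interval $[l,r]$ with $\int_l^rGf=1-\alpha$ and $\int_l^rxGf=0$. If $G_n\to G$ locally uniformly, then $G_n$ has such an interval for large $n$, with endpoints converging to $l$ and $r$.*

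The remaining lemmas concern a *canonical experiment*. Fix $m\ge2$ and $C_0$. One observes independent vectors $S\sim\mathcal N(\theta,I)$ and $D,D'\sim\mathcal N(\tau,I)$. The parameters satisfy $\theta=\Delta\mu$ and $\tau=\mu-\Gamma\theta$ for some matrix with
$$\|\Gamma\|_{op}\le C_0,\qquad\Gamma\iota_1\in L,\qquad\Gamma_{21}\ge1/C_0.\tag{A.1}$$
The tests and constants below do not depend on which such $\Gamma$ applies. Write $\theta_*=(\theta_2,\dots,\theta_m)$ and $\eta=(\theta_*,\tau)$. A test is *similar* if it rejects with probability $\alpha$ whenever $\theta=0$.

**Lemma A.2.** *We have $|\theta|\le C|\eta|$. There are a similar test $\phi_R(S,D)$ and constants $b,\kappa>0$ such that*
$$\mathbb E(\phi_R-\phi_0)\ge b\,|\theta|^2\exp(-\theta_1^2/2-\kappa|\eta|).$$

**Lemma A.3.** *For each unit vector $u\neq\pm\iota_1$ and each $\zeta>0$, there are a similar test $\psi(S,D)$ and constants $C,\nu>0$ with the following properties.*

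*(i) At every parameter value, $\mathbb E(\phi_0-\psi)\le C|\theta|^2\exp(-|\theta|^2/2+C|\theta|)$.*

*(ii) If $|\tau|\ge1/\nu$ and $\big|\tau/|\tau|-u\big|\le2\nu$, then $\mathbb E\psi\ge\mathbb E\phi_0$ and $\mathbb E\psi\ge\mathbb P(S\notin\mathcal A_u)-\zeta$.*

**Lemma A.4.** *There is a similar test $\phi^*$ with $\mathbb E\phi^*>\mathbb E\phi_0$ whenever $\theta\neq0$, which also has the following property. Along any parameter sequence with $|\mu|\to\infty$, $\Delta\to0$, $\mu/|\mu|\to u$ and $\Delta|\mu|\to\delta\in[-\infty,\infty]$,*
$$\liminf\mathbb E\phi^*\ge\mathcal P(u,\delta),$$
*where $\mathcal P(u,\pm\infty)=1$.*

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

For (i), subtract from $F$ the affine function that agrees with it at $l$ and $r$. The integral is unchanged, and the integrand becomes nonpositive. Under strict convexity it is negative wherever $k\neq0$, except at the endpoints.

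For (ii), let $y_0=\int_0^\infty xgf=\int_{-\infty}^0|x|gf$. Since $G>g$, each $y\in[0,y_0]$ determines finite endpoints $l(y)\le0\le r(y)$ through
$$\int_0^{r(y)}xGf=\int_{l(y)}^0|x|Gf=y.$$
The mass $\int_{l(y)}^{r(y)}Gf$ is continuous and strictly increasing in $y$, and is zero at $y=0$. With $r_0=r(y_0)$,
$$r_0\int_0^\infty(G\mathbf 1_{[0,r_0]}-g)f=\int_0^\infty(r_0-x)(G\mathbf 1_{[0,r_0]}-g)f>0.$$
The same argument applies on the negative half-line, so the mass at $y_0$ exceeds $1-\alpha$. This proves existence.

Uniqueness holds because intervals with zero first moment are nested. For $G_n$, the endpoint and mass functions converge uniformly on $[0,y_0]$, which gives the last claim. ∎

### B.2 Proof of Lemma A.2

**Step 1: The overidentifying restriction.** Since $\theta_2\mu_1=\theta_1\mu_2$, condition (A.1) gives, for some $C_1\ge1$,
$$q:=\tau_1\theta_2-\tau_2\theta_1=\theta_1(\Gamma\theta)_2-\theta_2(\Gamma\theta)_1\ge\theta_1^2/C_1-C_1|\theta_*|^2.\tag{B.1}$$
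Also $q\le|\tau|(|\theta_1|+|\theta_*|)$. Together these imply $|\theta|\le C|\eta|$.

**Step 2: Moving the critical values.** For $(x,y)$ near zero, the inverse function theorem gives smooth functions $l(x,y)$ near $-c$ and $r(x,y)$ near $c$ with
$$\int_l^rf(s)\,ds=1-\alpha-x,\qquad\int_l^rsf(s)\,ds=-y.$$
Let $H(t;x,y)$ be the probability that a $\mathcal N(t,1)$ variable falls outside $[l,r]$. Then
$$e^{t^2/2}\{1-H(t;x,y)\}=1-\alpha-x-ty+\int_l^r(e^{ts}-1-ts)f(s)\,ds.$$
The second derivatives of the right side in $(x,y)$ are bounded by $Ct^2e^{(c+1)|t|}$. To first order, the null rejection mass added at $\pm c$ is $(x\pm y/c)/2$. Hence, uniformly in $t$,
$$e^{t^2/2}\{H(t;x,y)-H(t;0,0)\}=x\cosh ct+y\frac{\sinh ct}{c}+O\big(t^2e^{(c+1)|t|}(x^2+y^2)\big).\tag{B.2}$$

**Step 3: A direction of uniform gain.** Define the polynomials
$$p_0(\eta)=\tau_1\theta_2+M(\tau_1^2\theta_2^2+|\theta_*|^2),\qquad p_1(\eta)=-\tau_2.$$
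Put $t=\theta_1$ and $\omega=\tanh(ct)/(ct)\in(0,1]$, with $\omega=1$ at $t=0$. By (B.1),
$$\begin{aligned}p_0+\omega tp_1&=\omega q+(1-\omega)\tau_1\theta_2+M\tau_1^2\theta_2^2+M|\theta_*|^2\\&\ge\frac{\omega t^2}{C_1}-\frac{(1-\omega)^2}{4M}+(M-C_1)|\theta_*|^2.\end{aligned}$$
The ratio $(1-\omega)^2/(\omega t^2)$ is bounded, since it tends to zero both at zero and at infinity. Moreover, $\omega\cosh ct\ge1$. For a large fixed $M$, therefore,
$$p_0\cosh ct+p_1\frac{\sinh ct}{c}\ge\frac{|\theta|^2}{2C_1}.\tag{B.3}$$

**Step 4: Bounded statistics with these means.** The vector $W=(S_2,\dots,S_m,D)$ is $\mathcal N(\eta,I)$ and independent of $S_1$. By Step 1, we can choose $\kappa$ so that $(c+1)|\theta_1|\le\kappa|\eta|/2$. Let $k(w)=\exp(-\kappa\sqrt{1+|w|^2})$.

Define $p_j^\dagger=p_j(w-\nabla)k$ by substituting the commuting operators $w_i-\partial_i$ into $p_j$. Repeated Gaussian integration by parts gives
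$$\mathbb Ep_j^\dagger(W)=p_j(\eta)\,\mathbb Ek(W).$$
Each derivative of $k$ is bounded by a multiple of $k$, so $|p_j^\dagger(w)|\le Ce^{-3\kappa|w|/4}$. By the triangle inequality,
$$\mathbb Ek(W)\ge e^{-\kappa|\eta|}/C,\qquad\mathbb E\,p_j^\dagger(W)^2\le Ce^{-3\kappa|\eta|/2}.$$

For a small $b_0>0$, let $\phi_R$ reject when $S_1\notin[l(x,y),r(x,y)]$, where $(x,y)=b_0\big(p_0^\dagger(W),p_1^\dagger(W)\big)$. If $\theta=0$, then $\mathbb Ex=0$, so the test is similar. By (B.2) and (B.3),
$$e^{\theta_1^2/2}\,\mathbb E(\phi_R-\phi_0)\ge(b_0/C-Cb_0^2)\,|\theta|^2e^{-\kappa|\eta|}.$$
The coefficient is positive for small $b_0$. ∎

### B.3 Proof of Lemma A.3

**Step 1: A compact acceptance region.** Write $\sigma=\sigma(u)$, and let $\mathbb P_0$ denote probability under $\theta=0$. Put
$$g_0(x)=\mathbb P_0(|S_1|\le c\mid u^\top S=x).$$
Since $u\ne\pm\iota_1$, we have $0<g_0<G_u$. The function $g_0$ is even and satisfies $\int g_0f=1-\alpha$.

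For $0<c'<c$ and $\rho>0$, let
$$\tilde G(x)=\mathbb P_0(\sigma S_1\le c',\ |S|\le\rho\mid u^\top S=x).$$
As $c'\uparrow c$ and $\rho\to\infty$, $\tilde G\to G_u$ locally uniformly. By Lemma A.1(ii), we can fix $c',\rho,l,r$ such that (3.2) holds for $(\tilde G,l,r)$, the endpoints are within $\zeta/4$ of $l_u$ and $r_u$, and $\tilde G>g_0$ on $[l,r]$. When $\sigma=0$, take $l=-r$. Set
$$\mathcal A=\{s:\ \sigma s_1\le c',\ |s|\le\rho,\ l\le u^\top s\le r\}.$$
Lemma A.1(i), applied to $\tilde G\mathbf 1_{[l,r]}-g_0$, gives
$$\int\big(\mathbf 1_{\mathcal A}(s)-\mathbf 1\{|s_1|\le c\}\big)F(u^\top s)f(s)\,ds<0\tag{B.4}$$
for $F(x)=x^2$, and for $F(x)=e^{tx}$ with $t\ne0$.

**Step 2: Rotation.** If $\sigma=0$, put $O_D=I$. Otherwise, let $O_D$ be the rotation of $L$ that takes $u$ to $P_LD/|P_LD|$, extended by the identity on $L^\perp$. Define
$$\psi=\mathbf 1\{S\notin O_D\mathcal A\},\qquad a_\tau(s)=\mathbb P(s\in O_D\mathcal A).$$
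The test is similar, $a_\tau$ vanishes for $|s|>\rho$, and
$$1-\mathbb E\psi=e^{-|\theta|^2/2}\int a_\tau(s)e^{\theta^\top s}f(s)\,ds.\tag{B.5}$$

The linear term in this integral satisfies
$$\Big|\theta^\top\!\int s\,a_\tau(s)f(s)\,ds\Big|\le\frac{C|\theta|^2}{1+|P_L\tau|},\tag{B.6}$$
and it is zero if $\sigma=0$. The latter holds because $\mathcal A=-\mathcal A$ in that case.

To prove (B.6) for $\sigma\neq0$, let $J$ be the quarter turn of $L$, extended by zero on $L^\perp$. The vector $\int_{\mathcal A}sf$ lies in $L$ by symmetry and is orthogonal to $u$. It is therefore a multiple of $Ju$. Since $O_D$ commutes with $J$, the vector $\int sa_\tau f$ is the same multiple of $J\,\mathbb E[P_LD/|P_LD|]$.

By reflection symmetry, the last expectation equals $k(\tau)P_L\tau$ for a scalar $k(\tau)$. The expectation is bounded, Lipschitz in $\tau$, and zero when $P_L\tau=0$. Thus $|k(\tau)|\le C/(1+|P_L\tau|)$. Finally, $J$ is antisymmetric and $\theta=\Delta\mu$, so
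$$\theta^\top JP_L\tau=\theta^\top J(\mu-\Gamma\theta)=-\theta^\top J\Gamma\theta.$$
This proves (B.6).

**Step 3: Part (i).** Jensen's inequality gives
$$1-\mathbb E\phi_0=e^{-\theta_1^2/2}\int_{-c}^ce^{\theta_1s}f(s)\,ds\ge(1-\alpha)e^{-\theta_1^2/2}.\tag{B.7}$$
In (B.5), use $e^x\le1+x+x^2e^{|x|}/2$ and (B.6). Subtracting (B.7) proves (i).

**Step 4: Dominance in part (ii).** Suppose that dominance fails for arbitrarily small $\nu$. Then there is a parameter sequence with $|\tau|\to\infty$, $\tau/|\tau|\to u$ and $\mathbb E\psi<\mathbb E\phi_0$. In particular, $\theta\neq0$. Along this sequence $O_D\to I$ in probability, so $a_\tau\to\mathbf 1_{\mathcal A}$ almost everywhere. After passing to a subsequence, $\Gamma$ converges and one of three cases holds.

*Case 1: $\theta$ converges.* Then $\mu=\tau+\Gamma\theta$ has direction tending to $u$. So $\theta=t_nu_n$, with unit vectors $u_n\to u$ and $t_n\to t$. We have
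$$e^{|\theta|^2/2}\,\mathbb E(\phi_0-\psi)=\int\big(a_\tau(s)-\mathbf 1\{|s_1|\le c\}\big)e^{\theta^\top s}f(s)\,ds.$$
If $t\ne0$, the right side has a negative limit by (B.4). If $t=0$, expand the exponential to second order. The constant term vanishes, and the linear term is $o(t_n^2)$ by Step 2. After division by $t_n^2/2$, the right side tends to (B.4) with $F(x)=x^2$. Either way we have a contradiction.

*Case 2: $|\theta|\to\infty$ and $\theta/|\theta|\to v\neq\pm\iota_1$.* Then (B.5) is at most $\exp(-|\theta|^2/2+\rho|\theta|)$. This is eventually below (B.7), a contradiction.

*Case 3: $|\theta|\to\infty$ and $\theta/|\theta|\to v=\pm\iota_1$.* Write
$$\frac{\tau}{|\theta|}=(\Delta^{-1}I-\Gamma)\frac{\theta}{|\theta|}.$$
The sequence $\Delta^{-1}$ is bounded, since otherwise $u=\pm\iota_1$. Along a subsequence, the right side converges to a vector in $L$ whose second coordinate is $-v_1\lim\Gamma_{21}\ne0$. It follows that $u\in L$, that $v=\sigma\iota_1$, and that $|\tau|$ and $|\theta|$ have the same order.

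Fix $c''\in(c',c)$. Since $\mathcal A$ is compact, $O_D\mathcal A\subset\{\sigma s_1\le c''\}$ outside an event of probability at most $Ce^{-|\tau|^2/C}$. Hence
$$e^{\theta_1^2/2}(1-\mathbb E\psi)\le e^{(c''+o(1))|\theta|}+Ce^{\rho|\theta|-|\tau|^2/C}.$$
By the equality in (B.7), $e^{\theta_1^2/2}(1-\mathbb E\phi_0)=e^{(c+o(1))|\theta|}$, which is eventually larger. This is again a contradiction.

**Step 5: Approximation in part (ii).** For small $\nu$, with probability at least $1-\zeta/2$,
$$O_D\mathcal A\subset\{s:\ \sigma s_1\le c,\ \ l_u-\zeta/2\le u^\top s\le r_u+\zeta/2\}.$$
Under any $\theta$, the probability of the set on the right exceeds that of $\mathcal A_u$ by at most $\zeta/\sqrt{2\pi}<\zeta/2$. This proves the second inequality in (ii). ∎

### B.4 Proof of Lemma A.4

**Step 1: Definition.** For each $j\ge1$, apply Lemma A.3 with $\zeta=1/j$ at every unit vector with $|u_1|\le1-1/j$. Reduce each $\nu$ so that $\nu\le1/j$. By compactness, finitely many open balls with centers $u_{ji}$ and radii $\nu_{ji}$ cover these vectors. Let $\psi_{ji}$ be the corresponding tests, and put $\nu_j=\min_i\nu_{ji}$.

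Take an increasing sequence $R_j\ge2/\nu_j$, to be specified below. Suppose that $R_j\le|D'|<R_{j+1}$ and that $D'/|D'|$ lies in a ball of stage $j$. Choose the first such ball, and apply its test $\psi_{ji}(S,D)$ with probability $1-e^{-|D'|}$. In all other cases apply $\phi_R(S,D)$.

Call the resulting test $\phi^*$. It is similar because selection is independent of $(S,D)$.

**Step 2: Dominance.** The reserve test is used with probability at least $\mathbb Ee^{-|D'|}\ge e^{-|\tau|}/C$. Whatever the radii $R_j$, it therefore contributes at least
$$\mathcal B=b'|\theta|^2\exp\{-\theta_1^2/2-(\kappa+1)|\eta|\}$$
to $\mathbb E(\phi^*-\phi_0)$, for some $b'>0$.

Define the mismatch event
$$F_j=\{|D'|\ge R_j,\ \ |D'-\tau|>\nu_j|D'|/2\}.$$
Suppose that $\psi_{ji}$ is selected outside $F_j$. Then $|\tau|\ge R_j/2\ge1/\nu_j$, and the directions of $\tau$ and $D'$ differ by at most $\nu_j$. So Lemma A.3(ii) applies, and the selected test loses nothing.

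On $F_j$ we have $|D'-\tau|\ge\nu_j(R_j+|\tau|)/6$. Thus
$$\mathbb P(F_j)\le C_j\exp\{-(R_j^2+|\tau|^2)/C_j\},\tag{B.8}$$
where $C_j$ does not depend on the radii. By Lemma A.3(i), after enlarging $C_j$, the loss at stage $j$ is at most
$$C_j^2|\theta|^2\exp\Big\{-\frac{\theta_1^2}{2}-\frac{|\theta_*|^2}{2}+C_j|\theta|-\frac{R_j^2+|\tau|^2}{C_j}\Big\}\le C_j'e^{-R_j^2/C_j}\,\mathcal B.$$
The inequality uses $|\theta|\le C|\eta|$ and $|\eta|^2=|\theta_*|^2+|\tau|^2$.

Choose $R_j$ so large that $\max(C_j,C_j')e^{-R_j^2/C_j}\le2^{-j-1}$. Summing over stages gives $\mathbb E(\phi^*-\phi_0)\ge\mathcal B/2$.

**Step 3: Limiting power.** If $u=\pm\iota_1$, dominance proves the claim. Otherwise, $\tau=(I-\Delta\Gamma)\mu$ diverges in direction $u$. By (B.8) and dominated convergence, $\mathbb P(\bigcup_jF_j)\to0$.

Hence, with probability tending to one, a directional test is selected and Lemma A.3(ii) applies to it. Its stage tends to infinity and its center tends to $u$, both in probability. It remains to show that, for any unit vectors $u_n\to u$,
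$$\liminf\mathbb P(S\notin\mathcal A_{u_n})\ge\mathcal P(u,\delta).$$

For finite $\delta$, the probability is $\mathcal P(u_n,\delta)+o(1)$. The function $\mathcal P(\cdot,\delta)$ equals $\mathcal E(\delta^2)$ off the closed set $L$. By Lemma A.1, its restriction to $L\setminus\{\pm\iota_1\}$ is continuous and no larger than $\mathcal E(\delta^2)$. It is therefore lower semicontinuous at $u$, as required.

For infinite $\delta$, the endpoints $l_{u_n},r_{u_n}$ stay bounded while $|u_n^\top\theta|\to\infty$. The probability then tends to one. ∎

## C Proofs of Main Results

### C.1 Proof of Proposition 3.1

If $\sigma(u)=0$, the unique interval is $[-c,c]$. Otherwise apply Lemma A.1(ii) with $g=g_0$ from Section B.3.

Let $g(x)$ be a competing test's acceptance probability given $u^\top S=x$. It does not depend on $\delta$ and satisfies $0\le g\le G_u$. Unbiasedness gives $\int gf=1-\alpha$ and $\int xgf=0$. Lemma A.1(i), with $k=G_u\mathbf 1_{[l_u,r_u]}-g$ and $F(x)=e^{\delta x}$, gives the bound.

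For the two strict inequalities, take $k=G_u\mathbf 1_{[l_u,r_u]}-g_0$ and $k=\mathbf 1_{[-c,c]}-G_u\mathbf 1_{[l_u,r_u]}$, respectively. ∎

### C.2 Proof of Theorem 4.1

Suppose that $\gamma=0$ and that $\phi$ is harmless. Every point $(t\iota_1,0)$ belongs to $\bar\Theta$. The function $t\mapsto\mathbb E_{(t\iota_1,0)}(\phi-\phi_0)$ is thus nonnegative and vanishes at zero. Its second derivative there, $\mathbb E_{(0,0)}[(\phi-\phi_0)(S_1^2-1)]$, is nonnegative. Since the sizes agree,
$$\mathbb E_{(0,0)}[(\phi-\phi_0)(S_1^2-c^2)]\ge0.$$
The integrand is nonpositive, so $\phi=\phi_0$ almost everywhere.

Now suppose that $\gamma>0$, and choose $s^2\ge\|\Sigma_D\|_{op}$. Add independent $\mathcal N(0,s^2I-\Sigma_D)$ noise to $D$. Then add and subtract an independent $\mathcal N(0,s^2I)$ vector. This gives two independent $\mathcal N(\tau,2s^2I)$ vectors.

Divide both vectors, and also $\tau$, $\mu$ and $\Gamma$, by $\sqrt2s$. Multiply $\Delta$ by $\sqrt2s$. The result is the canonical experiment, with $\theta$, $\mu/|\mu|$ and $\Delta|\mu|$ unchanged. Lemma A.4 supplies $\phi^*$. ∎

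### C.3 Proof of Theorem 4.2

Lemma A.4 gives $\liminf\mathbb E\phi^*\ge\mathcal P(u,\delta)$, so only the upper bound remains.

Average out any randomization, and regard $\phi_n$ as a function of $(S,D)$. Pass to a subsequence attaining the upper limit of the power. Pass to a further subsequence on which $(s,x)\mapsto\phi_n(s,t_nu+x)$ converges weak-star to a function $\phi_\infty$ with values in $[0,1]$. Gaussian densities are $L^1$-continuous in their means. Hence, whenever $\theta$ and $\tau-t_nu$ converge, the power converges to that of $\phi_\infty$ at the limiting means.

**Step 1: One tail is committed.** Suppose that $\sigma=\sigma(u)\ne0$, and put $k_n=t_n|u_2|/\gamma$. At $(\theta,\tau)=(\sigma k_n\iota_1,t_nu)$, the vector $\tau+\Gamma\theta$ is a multiple of $\iota_1$. This point therefore lies in $\bar\Theta$.

There, the benchmark accepts with probability at most $e^{-k_n^2/2+ck_n}$. For any $c'>c$, the test $\phi_n$ accepts with probability at least
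$$e^{-k_n^2/2+c'k_n}\,\mathbb E_{(0,t_nu)}\big[(1-\phi_n)\mathbf 1\{\sigma S_1>c'\}\big].$$
By harmlessness, the last expectation is at most $e^{-(c'-c)k_n}$, which tends to zero. Letting $c'\downarrow c$ shows that $\phi_\infty=1$ almost everywhere on $\{\sigma s_1>c\}$. If $\sigma=0$, this statement is vacuous.

**Step 2: The limit is unbiased.** Let $\bar\phi(s)$ be the average of $\phi_\infty(s,x)$ over $x\sim\mathcal N(-\delta\Gamma u,\Sigma_D)$. For $d\in\mathbb R$, take
$$\mu=t_nu+(d-\delta)\Gamma u,\qquad\Delta=d/t_n.$$
Then $\theta\to du$ and $\tau-t_nu\to-\delta\Gamma u$. So the power of $\phi_n$ tends to that of $\bar\phi$ under $S\sim\mathcal N(du,I)$.

Harmlessness makes this limit at least $\alpha$, with equality at $d=0$. At $d=\delta$, it is the upper limit in the theorem. By Step 1 and Proposition 3.1, it is at most $\mathcal P(u,\delta)$. ∎

### C.4 Proof of Theorem 4.3

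Condition on $D^a$, which fixes $U$ and is independent of $(S,D^b)$. Define
$$S_U=P_US,\qquad D_U=P_U\{D^b+\Gamma(I-P_U)S\},\qquad\Gamma_U=P_U\Gamma P_U.$$
The vectors $S_U$ and $D_U$ are independent and Gaussian, with means $\Delta P_U\mu$ and $P_U\mu-\Gamma_UP_U\theta$. On $U$, the covariance of $S_U$ is the identity. The covariance of $D_U$ is known and bounded uniformly in $n$ and $D^a$.

Use an orthonormal basis of $U$ that begins with $\iota_1,\iota_2$. Since $\Gamma\iota_1\in L\subset U$, we have $\Gamma_U\iota_1=\Gamma\iota_1$. The reduction in Section C.2 thus gives the canonical experiment in dimension three, with one constant $C_0$ for all $n$ and $D^a$. Let $\phi_n^*$ apply the test of Lemma A.4. It is harmless conditionally on $D^a$, and hence unconditionally.

Take any sequence of values of $D^a$ with $|P_U\theta|^2\ge\lambda_U$. Then $|P_U\mu|=|P_U\theta|/|\Delta|\to\infty$. Every limit point $u$ of $P_U\mu/|P_U\mu|$ satisfies $|P_Lu|^2\le\lambda_L/\lambda_U<1$, so $u\notin L$. Lemma A.4, applied along subsequences, shows that the conditional power has lower limit at least $\mathcal E(\lambda_U)$.

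The sequence of values was arbitrary, so the bound is uniform on an event whose probability tends to one. ∎

### C.5 Proof of Corollary 4.1

Put $B=A^\top QA$ and $\omega=\Lambda^{-1}a$. Consider
$$v=\omega_1\frac{A^\top z}{\sqrt\Omega}+\omega_2\frac{BD^a}{\sqrt\Sigma}\in U,$$
for which $|P_U\theta|^2\ge(v^\top\theta)^2/|v|^2$.

**Step 1: The numerator.** We have $(A^\top z)^\top\theta=\Delta z^\top\Pi$ and
$$\theta^\top BD^a=\Delta\,\Pi^\top Q\Pi+O(\Delta^2|\Pi|^2)+O_P(|\Delta||\Pi|).$$
By Assumption 3, both $|\Delta||\Pi|^2/\sqrt\Sigma$ and $|\Pi|/\sqrt\Sigma$ are bounded. Hence $v^\top\theta\to\omega^\top a=\lambda^*$ in probability.

**Step 2: The denominator.** Let $v_0$ be $v$ with $D$ in place of $D^a$. Define
$$S^\circ=S-\theta,\qquad e^\circ=AS^\circ=e+\Delta V,\qquad X^\circ=A(D+\Gamma S^\circ)=X-A\Gamma\theta,$$
and
$$F=\omega_1\frac{z^\top e^\circ}{\sqrt\Omega}+\omega_2\frac{X^{\circ\top}Qe^\circ}{\sqrt\Sigma}+\omega_3\frac{e^{\circ\top}Qe^\circ}{\sqrt\Upsilon}.$$
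Replacing $(e^\circ,X^\circ)$ by $(e,X)$ changes the three numerators by terms with standard deviations
$$O(|\Delta||z|),\qquad O\big(|\Delta|(|\Pi|+\sqrt K)\big),\qquad O(|\Delta|\sqrt K).$$
Since $\Omega\ge|z|^2/C$ for large $n$, Assumption 3 gives $\operatorname{Var}F\to\omega^\top\Lambda\omega=\lambda^*$.

The statistic $F$ equals $v_0^\top S^\circ$ plus a fixed quadratic form in $S^\circ$. The two parts are uncorrelated, because $S^\circ$ is symmetric and independent of $v_0$. Therefore
$$\mathbb E|v|^2\le(1+\varepsilon)\,\mathbb E|v_0|^2\le(1+\varepsilon)\operatorname{Var}F.$$
The vector $v$ is Gaussian with $\|\operatorname{Var}v\|_{op}=O(1/\Sigma)\to0$. Thus
$$\operatorname{Var}|v|^2\le4\|\operatorname{Var}v\|_{op}\,\mathbb E|v|^2\to0.$$

The two steps give $|P_U\theta|^2\ge\lambda^*/(1+\varepsilon)-o_P(1)$. Apply Theorem 4.3 and let $\lambda_U\uparrow\lambda^*/(1+\varepsilon)$. ∎
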